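\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\rM}{{\mathrm M}}
\newcommand{\rG}{{\mathrm G}}
\newcommand{\tr}{{\mathrm{tr}}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\sff}{\mathsf f}
\newcommand{\eo}{\varepsilon_0}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{In-context Learning of Single-index Targets at Finite Pretraining:\\
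Rigorous Learning Curves for Kernel and Feature Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that learns in context has been pretrained on finitely many prompts, drawn from finitely many tasks. For single-index targets, Gu, Xu and Zdeborov\'a proved error formulas for a kernel learner and a feature learner after sending both numbers to infinity, without label noise or weight decay. They treated the finite case by the replica method. We prove explicit formulas for the memorization and generalization errors of both learners with finitely many prompts and tasks, noisy labels and arbitrary weight decay. The formulas hold on both sides of the interpolation peak and include the minimum-norm interpolator. In the proportional regime they confirm the replica predictions for the errors, with the identity readout in the first training stage. They also allow the numbers of prompts, tasks and demonstrations to grow at unrelated rates. This yields a new scaling law: a kernel learner with $D$ features, pretrained on $N<D^2$ prompts of length $L\ll D$, acquires harmonic degrees as if its context had length $LN/D^2$.
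\end{abstract}

\section{Introduction}
In in-context learning (ICL), a network with frozen weights solves a task from demonstrations placed in its input \cite{brown,garg}. One layer of linear attention is the standard solvable model, because its pretraining is a ridge regression. Its performance depends on three resources: the number $N$ of pretraining prompts, the number $N_0$ of distinct tasks behind them, and the context length $L$.

For linear targets in dimension $d$, Lu et al.\ \cite{lu} and Takanami et al.\ \cite{takanami} computed this dependence when $N_0,L\asymp d$ and $N\asymp d^2$. The first derivation is partly heuristic and the second uses replicas. Letey et al.\ \cite{letey} transferred such formulas to single-index targets by matching second moments. Rigorous work on Transformers trained on single-index tasks gives sample-complexity bounds rather than exact errors \cite{oko,nishikawa}.

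The closest work is that of Gu, Xu and Zdeborov\'a \cite{gxz}, whose model we adopt. They compare a \emph{kernel learner}, which applies attention to $D$ fixed nonlinear features, with a \emph{feature learner}, which applies a learned nonlinearity after attention. Their main theorem gives both errors in the population limit $N=N_0=\infty$, without noise or weight decay. In that limit there is no double descent, and seen and unseen tasks have the same error. For finite $N$ and $N_0$ they give replica predictions and leave the proof open.

General theorems on ridge regression and sample covariance matrices do not settle this question. They assume concentration of all linear or quadratic forms of the features \cite{cm,ms,fmpw,mm}, or a fixed number of mixture components with commuting covariances \cite{wcmm}. Given the task pool, a prompt is a mixture of $N_0\to\infty$ components. Already for linear features and $N_0\asymp L\asymp d$, some linear forms have kurtosis of order $d$. The feature learner raises a further problem, since its readout depends on the law of the attention output and not only on its moments.

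We make three contributions.
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Rigorous errors at finite pretraining.} Theorems \ref{thm:kernel} and \ref{thm:feature} extend the main theorem of \cite{gxz} to finite $N$ and $N_0$, label noise and any weight decay. They prove the error formulas of Result 1 of \cite{gxz}, and those of its Result 2 for the identity Stage-I readout.
\item \textbf{Formulas beyond proportional scaling.} The sizes $N,N_0,L$ need not be tied to $D$ or to each other. In particular, the population formulas hold as soon as $N\gg D^2$ and $N_0\gg\min\{L,D\}$ (Corollary \ref{cor:pop}).
\item \textbf{A joint scaling law.} For $L\ll D$, the threshold $L\asymp d^k$ of \cite{gxz} for learning degree $k$ becomes $L\min\{1,N/D^2\}\asymp d^k$. The same quantity separates the pools that are memorized from those that are not (Corollary \ref{cor:law}).
\end{itemize}

\section{Settings}
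\subsection{Task}
Let $\mathbb S$ be the sphere of radius $\sqrt d$ in $\R^d$. A prompt with task $a\in\mathbb S$, length $\ell$ and noise level $\Delta'$ consists of independent uniform inputs $x_0,\dots,x_\ell\in\mathbb S$ and labels
\[
y_l=\sigma_\star(a^\top x_l/\sqrt d)+\sqrt{\Delta'}\,Z_l,\qquad Z_l\overset{\rm iid}\sim\mathcal N(0,1).
\]
The learner must predict $y_0$. A pool $a^1,\dots,a^{N_0}$ is drawn once, independently and uniformly from $\mathbb S$. We use three laws on prompts:
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item $\PP_\tr$ (pretraining): $a$ is uniform on the pool and $(\ell,\Delta')=(L,\Delta)$;
\item $\PP_\rM$ (memorization): $a$ is uniform on the pool and $(\ell,\Delta')=(\widetilde L,0)$;
\item $\PP_\rG$ (generalization): $a$ is uniform on $\mathbb S$ and $(\ell,\Delta')=(\widetilde L,0)$.
\end{itemize}
The training set consists of $N$ independent prompts from $\PP_\tr$. For $\cP\in\{\rM,\rG\}$, the error $\mathcal E_\cP$ is the mean squared prediction error under $\PP_\cP$, given the pool and the training set.

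\begin{assumption}\label{ass:teacher}
The teacher $\sigma_\star$ is fixed, measurable and of polynomial growth. Its coefficients $c_k$ in the orthonormal Hermite basis satisfy $c_0=0$, $c_1\ne0$ and $\sum_kc_k^2=1$. The noise level $\Delta\ge0$ is fixed.
\end{assumption}
\begin{assumption}\label{ass:sizes}
For a fixed $\eo\in(0,1)$, we have $\min\{N,N_0,L,\widetilde L\}\ge d^{\eo}$ and $\widetilde L\ge\eo L$.
\end{assumption}
Both assumptions are in force throughout. Let $G_d=a^\top x/\sqrt d$ for uniform $x$. Its density is proportional to $(1-t^2/d)_+^{(d-3)/2}$ and is at most a constant times the Gaussian density. Let $P_{k,d}$ be its orthonormal polynomials, $c_{k,d}=\E[\sigma_\star(G_d)P_{k,d}(G_d)]$ and $\sigma_d^2=\E\sigma_\star(G_d)^2$. By dominated convergence, $c_{k,d}\to c_k$ and $\sigma_d^2\to1$.

\subsection{Kernel learner}
Let $h_k(x)\in\R^{D_k}$ be an orthonormal basis of the spherical harmonics of degree $k$, so $D_k\sim d^k/k!$. The addition theorem states that $h_k(a)^\top h_k(x)=\sqrt{D_k}\,P_{k,d}(a^\top x/\sqrt d)$ and $|h_k(x)|^2=D_k$. Fix a finite nonempty set $\cK$ of positive degrees. Put $h=\bigoplus_{k\in\cK}h_k\in\R^D$ and $\nu_{\rm out}=\sum_{k\notin\cK}c_k^2$. With the parameterization of \cite{gxz}, linear attention outputs
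\[
h(x_0)^\top WV,\qquad V:=\frac1\ell\sum_{l=1}^\ell y_lh(x_l).
\]
For a weight decay $\lambda\ge0$, which may depend on $d$, the trained matrix is
\begin{equation}\label{eq:erm}
\widehat W=\arg\min_{W\in\R^{D\times D}}\sum_{i=1}^N\big(y_0^i-h(x_0^i)^\top WV^i\big)^2+\lambda N_0\|W\|_F^2.
\end{equation}
If there are several minimizers, we take the one of least Frobenius norm.

\subsection{Feature learner}
Stage I solves \eqref{eq:erm} with $\cK=\{1\}$, $h(x)=x$ and $D=d$. This is the identity Stage-I readout, which \cite{gxz} uses in its theorem and experiments. Write $\hat u=x_0^\top\widehat WV$. Stage II freezes $\widehat W$ and takes the best scalar readout under $\PP_\tr$, namely $\widehat\sigma(u)=\E_\tr[y_0\mid\hat u=u]$. We use any version bounded by $\sup_{|t|\le\sqrt d}|\sigma_\star(t)|$. The prediction is $\widehat\sigma(\hat u)$.

\section{Main results}
The errors are determined by two scalar equations, one for the pool and one for the prompts. Each has the form of the effective-regularization equation of ridge regression \cite{cm,ms}. Put
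\[
\nu=\sum_{k\in\cK}c_{k,d}^2,\qquad \beta=\frac{\sigma_d^2+\Delta}{L},\qquad\widetilde\beta=\frac{\sigma_d^2}{\widetilde L}.
\]
For $\zeta>0$, let $\chi>0$ solve
\begin{equation}\label{eq:pool}
\chi\Big(1-\frac{p_1}{N_0}\Big)=\zeta,\qquad\text{where}\quad p_1=\sum_{k\in\cK}D_k\eta_k,\quad \eta_k=\frac{c_{k,d}^2}{c_{k,d}^2+\chi D_k},
\end{equation}
and define
\begin{gather*}
\pi=1-\frac{p_1}{N_0},\qquad f_2=\sum_{k\in\cK}D_k\eta_k^2,\qquad p_2=f_2+\frac{(p_1-f_2)^2}{N_0-f_2},\\
\sa_\rM=\zeta p_1,\qquad \sbb_\rM=\zeta(p_1-p_2),\qquad \sa_\rG=\sa_\rM/\pi,\qquad \sbb_\rG=\sbb_\rM/\pi^2.
\end{gather*}
For $\xi\ge0$, evaluate these quantities at $\zeta=\beta+\xi$, and put $\vartheta=\beta/\zeta$ and
\[
t_1=\frac DN\big[\vartheta D+(1-\vartheta)p_1\big],\qquad
t_2=\frac DN\big[\vartheta^2D+2\vartheta(1-\vartheta)p_1+(1-\vartheta)^2p_2\big].
\]
The value of $\xi$ is fixed by
\begin{equation}\label{eq:xi}
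\xi(1-t_1)=\lambda N_0/N,\qquad t_1\le1.
\end{equation}
Both equations have a unique solution (Appendix \ref{app:fixed}). The order parameters are
\begin{equation}\label{eq:order}
\begin{aligned}
\Xi&=\frac{\sigma_d^2+\Delta-\nu+\sbb_\rM+\beta p_2}{1-t_2},\qquad\qquad m_\cP=\nu-\sa_\cP,\\
q_\cP&=\nu-2\sa_\cP+\sbb_\cP+\frac{D\Xi}{N\zeta}\big[\sa_\cP-(1-\vartheta)\sbb_\cP\big],\\
\bar q&=p_2+\frac{D\Xi}{N\zeta}\big[\vartheta(D-p_1)+(1-\vartheta)(p_1-p_2)\big].
\end{aligned}
\end{equation}
For a given $\cP\in\{\rM,\rG\}$ we will assume
\begin{equation}\label{eq:H}
t_2\le1-\eo,\qquad\text{and also}\quad\pi\ge\eo\ \text{ if }\cP=\rG.\tag{H}
\end{equation}

\begin{theorem}[kernel learner]\label{thm:kernel}
There are $c,d_0>0$, depending only on $\sigma_\star,\cK,\Delta,\eo$, such that the following holds. If $d\ge d_0$ and \eqref{eq:H} holds, then with probability at least $1-d^{-c}$,
\[
\Big|\mathcal E_\cP^{\rm kernel}-\big(\sigma_d^2-2m_\cP+q_\cP+\widetilde\beta\,\bar q\big)\Big|\le d^{-c}.
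\]
\end{theorem}

For the feature learner, evaluate \eqref{eq:order} with $\cK=\{1\}$ and put
\[
s_\tr^2=q_\rM+\beta\bar q,\qquad s_\cP^2=q_\cP+\widetilde\beta\bar q,\qquad
\rho_\tr=\frac{m_\rM}{c_{1,d}\,s_\tr},\qquad\rho_\cP=\frac{m_\cP}{c_{1,d}\,s_\cP}.
\]
With independent standard Gaussians $G,Z$, define
\[
\Phi_\rho(x)=\E\,\sigma_\star\big(\rho x+\sqrt{1-\rho^2}Z\big),\qquad
\mathscr E(\rho,\rho',s)=\E\Big[\Big(\sigma_\star(G)-\Phi_\rho\big(s\rho'G+s\sqrt{1-\rho'^2}Z\big)\Big)^2\Big].
\]

\begin{theorem}[feature learner]\label{thm:feature}
Let $d\to\infty$ with $\widetilde L\le L/\eo$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If \eqref{eq:H} holds and $s_\tr,s_\cP\ge\eo$, then $\mathcal E_\cP^{\rm feature}=\mathscr E(\rho_\tr,\rho_\cP,s_\cP/s_\tr)+o_\PP(1)$.
\item If $L/\min\{d,N_0\}\to0$, then $\mathcal E_\cP^{\rm feature}=1+o_\PP(1)$ for both $\cP$ and all $N,\lambda$.
\end{enumerate}
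\end{theorem}

The proofs occupy Appendices \ref{app:rmt}--\ref{app:proofs}. The first condition in \eqref{eq:H} excludes the interpolation peak, where the denominator of $\Xi$ vanishes. The second holds, for a suitable $\eo$, whenever $L=O(N_0)$ or $N_0\ge2D$. In the regime of the replica calculations of \cite{gxz}, namely $N_0,L,\widetilde L\asymp D$ and $N\asymp D^2$ with $\lambda$ fixed, the hypotheses of Theorems \ref{thm:kernel} and \ref{thm:feature}(a) fail only if $\lambda=0$ and $N/D^2$ approaches $1$ (Appendix \ref{app:fixed}). The identification with the replica formulas is given in Appendix \ref{app:kernelproof}.

We now give three consequences, proved in Appendix \ref{app:cor}. As in \cite{gxz}, write
\[
\eta_{k,\ell}=\frac{c_k^2\ell}{D_k+c_k^2\ell},\qquad\alpha=\frac Ld,\qquad\widetilde\alpha=\frac{\widetilde L}d,\qquad\rho_\alpha=\frac{c_1}{\sqrt{c_1^2+1/\alpha}},\qquad r_\alpha=\rho_\alpha^2.
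\]

\begin{corollary}[population limit]\label{cor:pop}
Let $\Delta=\lambda=0$, $N/D^2\to\infty$ and $N_0/\min\{L,D\}\to\infty$. For both $\cP$,
\[
\mathcal E_\cP^{\rm kernel}=\nu_{\rm out}+\sum_{k\in\cK}\Big[c_k^2(1-\eta_{k,L})^2+\frac{D_k}{\widetilde L}\eta_{k,L}^2\Big]+o_\PP(1).
\]
Under the same conditions with $D=d$, and with $\widetilde L\asymp L$, we have $\mathcal E_\cP^{\rm feature}=\mathscr E(\rho_\alpha,\rho_{\widetilde\alpha},\rho_\alpha/\rho_{\widetilde\alpha})+o_\PP(1)$.
\end{corollary}
These are the two formulas of the main theorem of \cite{gxz}, the second in its Gaussian-integral form. The next two corollaries show how they change at finite $N$.

\begin{corollary}[joint scaling law]\label{cor:law}
Let $\Delta=\lambda=0$, $L=\widetilde L=o(D)$ and $N/D^2\to\tau\in[0,\infty]\setminus\{1\}$. Put $L_{\rm eff}=L\min\{1,N/D^2\}$. If $N_0/L_{\rm eff}\to\infty$, then for both $\cP$,
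\[
\mathcal E_\cP^{\rm kernel}=\frac1{1-\min\{\tau,1/\tau\}}\bigg(\nu_{\rm out}+\sum_{k\in\cK}\Big[c_k^2(1-\eta_{k,L_{\rm eff}})^2+\frac{D_k}{L}\eta_{k,L_{\rm eff}}^2\Big]\bigg)+o_\PP(1).
\]
If $N_0/L_{\rm eff}\to0$, then $\mathcal E_\rM^{\rm kernel}=\nu_{\rm out}/(1-\min\{\tau,1/\tau\})+o_\PP(1)$.
\end{corollary}
Thus, for $N\ll D^2$ and a large pool, the error depends on $N$ and $L$ only through the total number $NL$ of pretraining demonstrations. Degree $k$ is acquired at $NL\asymp d^kD^2$. In particular, $N\gg D^2$ is not necessary for reaching the population error. For example, with $\cK=\{1,2\}$ and $L=d^{3/2}$, that error is attained throughout $d^{7/2}\ll N\ll d^4$, by a matrix that interpolates its training set. On a pool much smaller than $L_{\rm eff}$, all degrees in $\cK$ are learned at once.

\begin{corollary}[feature learner in closed form]\label{cor:feat}
Let $\Delta=\lambda=0$, $L=\widetilde L\sim\alpha d$ with $\alpha$ fixed, $N_0/d\to\infty$ and $N/d^2\to\tau\in(0,\infty)\setminus\{1\}$. For both $\cP$,
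\[
\mathcal E_\cP^{\rm feature}=1-\sum_{k\ge1}c_k^2r^k+o_\PP(1),\qquad
r=\begin{cases}\dfrac{\tau(1-\tau)c_1^2r_\alpha^2}{1-\tau c_1^2r_\alpha},&\tau<1,\\[3mm]
\dfrac{(\tau-1)c_1^2r_\alpha^2}{1+(\tau-2)c_1^2r_\alpha},&\tau>1.\end{cases}
\]
\end{corollary}

\section{Conclusion and Future Work}
The comparison between kernel and feature learners can be made rigorously at finite pretraining size and task diversity. The proof applies one resolvent estimate twice, first to the tasks and then to the prompts. It never replaces the features by Gaussians.

Several questions are not answered here. We do not treat the interpolation peak, or the error on fresh tasks when the pool is almost interpolated ($\pi\to0$). For the feature learner, we do not treat a nonlinear Stage-I readout, or a vanishing attention output outside case (b) of Theorem \ref{thm:feature}. Finally, the replica calculation predicts the full law of $\widehat W$, whereas we determine only the statistics in Proposition \ref{prop:W}.

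\appendix
\section{Resolvent estimates}\label{app:rmt}
We use the leave-one-out method of random matrix theory and high-dimensional regression \cite{sb,ek,lc}, and a moment version of the stochastic domination notation of \cite{eky}.

\subsection{Conventions and tools}
Constants $c,C$ depend only on $\sigma_\star,\cK,\Delta,\eo$, and $d$ is large. We write $\delta=d^{-c}$. The values of $c$, $C$ and $\delta$ may change from line to line. The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean, operator and nuclear norms. A scalar added to a matrix means a multiple of the identity.

For deterministic $y$, the notation $Y\prec y$, or $Y=O_\prec(y)$, means that $\|Y\|_{L^r}\le C_{r,\epsilon}d^\epsilon y$ for all $r\ge1$ and $\epsilon>0$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-A})$ for every $A$. If $Y\prec y$, then $|Y|\le d^\epsilon y$ w.o.p. We use four tools.

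\emph{Truncation.} Let $Y\prec y$ and $0\le Z\prec d^C$. Splitting on the event $|Y|\le d^\epsilon y$ gives, for every $\sigma$-field $\mathcal F$ and all $\epsilon,A>0$,
\begin{equation}\label{eq:trunc}
\E\big[|Y|Z\mid\mathcal F\big]\le d^\epsilon y\,\E[Z\mid\mathcal F]+O_\prec(yd^{-A}).
\end{equation}

\emph{Hypercontractivity} \cite{beckner}. A polynomial $f$ of degree $k$ on $\mathbb S$ satisfies $\|f\|_{L^r}\le(r-1)^{k/2}\|f\|_{L^2}$ for $r\ge2$. With Minkowski's inequality this gives
\begin{equation}\label{eq:hyper}
\|w^\top h\|_{L^r}\le C_r|w|,\qquad\|h^\top Ah\|_{L^r}\le C_r\Tr A\quad(A\succeq0).
\end{equation}

\emph{Concentration.} Let $F$ be a symmetric function of $n$ i.i.d.\ variables. Let $F_1$ not depend on the first variable, and let $\E_1$ integrate over that variable. The Burkholder--Rosenthal inequality \cite{burk} for the Doob martingale, followed by the inequalities of Jensen and Minkowski, gives for $r\ge2$
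\begin{equation}\label{eq:conc}
\|F-\E F\|_{L^r}\le C_r\Big(\big\|n\E_1(F-F_1)^2\big\|_{L^{r/2}}^{1/2}+n^{1/r}\|F-F_1\|_{L^r}\Big)\le2C_r\sqrt n\,\|F-F_1\|_{L^r}.
\end{equation}
If $n\le d^C$, taking $r$ large makes the factor $n^{1/r}$ irrelevant for $\prec$.

\emph{Matrix Chernoff bounds} (\cite[Theorem 1.1]{tropp12}, \cite[Theorem 2.2]{tropp11}). Let $Y$ be a sum of positive semidefinite $m\times m$ matrices of norm at most $\kappa$. Suppose they are independent, or sampled uniformly without replacement from a fixed family. If $\E Y\succeq\mu$, then $Y\succeq\mu/2$ except with probability $me^{-\mu/(8\kappa)}$. For $s\ge6\|\E Y\|$, we have $\|Y\|\le s$ except with probability $m2^{-s/\kappa}$.

\subsection{An isotropic law}
Let $X_1,\dots,X_n$ be i.i.d.\ copies of a vector $X$ of dimension at most $d^C$, with $\delta^{-1}\le n\le d^C$. Let $0\preceq T\preceq I$ and $t\in[0,1]$ be deterministic. We call the sample \emph{$(T,t)$-admissible} if, uniformly over deterministic unit vectors $w$,
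\begin{equation}\label{eq:adm}
\|\E XX^\top-T\|\le\delta,\qquad|X|^2/n-t\prec\delta,\qquad w^\top X\prec\delta\sqrt n.
\end{equation}
This allows linear forms of $X$ to have very large kurtosis. For $z\in[0,1]$ put
\[
\theta=1-t+z,\qquad\omega=\frac\theta{1+z},\qquad\Lambda_z=\theta I-\omega T.
\]
Then $\Lambda_0=(1-t)(I-T)$ and $0\preceq\Lambda_z-\Lambda_0\preceq z$. For $z>0$ we have $\omega=(1+t/\theta)^{-1}$ and $\Lambda_z\succeq\theta-\omega\ge z^2/2$. Let
\[
R=R(z)=\Big(\frac1n\sum_iX_iX_i^\top+\Lambda_z\Big)^{-1}.
\]
Let $R_i$ be the same matrix with the $i$th term omitted, and let $\omega_i=(1+X_i^\top R_iX_i/n)^{-1}$. For $z\in[1/d,1]$, the symbol $\cO$ denotes a quantity that is $O_\prec(z^{-C}\delta)$, uniformly in $z$.

\begin{lemma}\label{lem:iso}
For an admissible sample and deterministic unit vectors $u,w$, we have $u^\top Rw=u^\top w/\theta+\cO$. The same holds for $R_1$, and $\omega_1=\omega+\cO$.
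\end{lemma}
\begin{proof}
We have $\|R\|,\|R_1\|\le2/z^2$ and
\[
u^\top(R_1-R)w=\omega_1(u^\top R_1X_1)(w^\top R_1X_1)/n.
\]
This is $\cO$ by \eqref{eq:adm}. Apply \eqref{eq:trunc} to the factor $(u^\top R_1X_1)^2/n=\cO$, and use $\E_1(w^\top R_1X_1)^2\le2\|R_1\|^2$. This gives $n\E_1(u^\top(R_1-R)w)^2=\cO$. Put $\bar R=\E R$. By \eqref{eq:conc}, both $u^\top Rw$ and $u^\top R_1w$ equal $u^\top\bar Rw+\cO$. Conditioning on $X_1$, we obtain
\[
\omega_1=\bar\omega(X_1)+\cO,\qquad\bar\omega(X):=(1+t\,\hat X^\top\bar R\hat X)^{-1},
\]
where $\hat X=X/|X|$, or any fixed unit vector if $X=0$.

Let $w$ be a unit eigenvector of $\bar R$ with eigenvalue $g$. Evaluate the identity $I=\Lambda_zR+\frac1n\sum_i\omega_iX_iX_i^\top R_i$ on $w$ and take expectations. By \eqref{eq:trunc} and Cauchy--Schwarz, replacing $\omega_1$ by $\bar\omega(X_1)$ costs $\cO$. Since $R_1$ is independent of $X_1$ and $\|\E R_1-\bar R\|=\cO$,
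\[
1=g\big(\theta-\omega\,w^\top Tw+\E[\bar\omega(X)(w^\top X)^2]\big)+\cO.
\]
Let $\psi(g)=(\theta-\omega)g+g/(1+tg)$. Then $\psi(1/\theta)=1$ and $\psi'\ge z^2/2$. Suppose that $g$ is the largest eigenvalue and $g\ge1/\theta$. Then $\bar\omega\ge(1+tg)^{-1}$ and $\omega\ge(1+tg)^{-1}$. As $w^\top Tw\le1$, the last display gives $\psi(g)\le1+\cO$, so $g\le1/\theta+\cO$. If $g$ is the smallest eigenvalue and $g\le1/\theta$, the inequalities for $\bar\omega$ and $\omega$ reverse, and we get $\psi(g)\ge1+\cO$. Hence $\|\bar R-I/\theta\|=\cO$.
\end{proof}

\subsection{The smallest eigenvalue}
Lemma \ref{lem:iso} leaves room for a few small eigenvalues at $z=0$. We remove them by sprinkling, that is, by holding back part of the sample.

\begin{lemma}\label{lem:low}
There is $c'>0$, depending only on the constants in the definition of admissibility, with the following property. If the sample is admissible and $1-t\ge\iota\ge d^{-c'}$, then for every $\epsilon>0$, w.o.p.,
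\[
\frac1n\sum_{i\ge2}X_iX_i^\top+\Lambda_0\succeq\iota^4d^{-\epsilon}.
\]
\end{lemma}
\begin{proof}
We may take $\epsilon$ small. Split $\{2,\dots,n\}$ into batches $I_1,I_2$ of sizes $n_1$ and $n_2=\lfloor\iota n/3\rfloor$. Put $A_j=n_j^{-1}\sum_{i\in I_j}X_iX_i^\top+I-T$. The first batch is $(T,tn/n_1)$-admissible, and $tn/n_1\le1-\iota/2$. Let $R$ be its resolvent at $z=\iota^2d^{-\epsilon}$, and let $\Pi$ be the spectral projection of $A_1$ on $[0,z]$. Since $\Lambda_z\preceq2(I-T)+z$, we have $R\succeq(2A_1+z)^{-1}\succeq\Pi/(3z)$. For $c'$ and $\epsilon$ small, Lemma \ref{lem:iso} therefore gives, w.o.p.\ for all $i\in I_2$,
\[
|X_i|^2\le2n,\qquad|\Pi X_i|^2\le3zX_i^\top RX_i\le Czn/\iota\le Cd^{-\epsilon}n_2.
\]
Condition on the first batch, and set $X_i$ to zero if it violates these bounds. W.o.p.\ this changes no sample and changes the conditional covariance by $o(1)$. The Chernoff bounds then give, w.o.p., $\Pi A_2\Pi\succeq\Pi/3$ and $\|A_2\|\le\Gamma:=d^\epsilon/\iota$. Writing $w'=w-\Pi w$, we get
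\[
w^\top A_1w\ge z|w'|^2,\qquad w^\top A_2w\ge\tfrac16|\Pi w|^2-\Gamma|w'|^2.
\]
Thus $A_1+A_2\succeq A_1+\frac z{2\Gamma}A_2\succeq\frac z{12\Gamma}$. The matrix in the statement is at least $\frac\iota4(A_1+A_2)$. Renaming $\epsilon$ finishes the proof.
\end{proof}

\section{The task pool and the context}\label{app:pool}
\subsection{Fixed point equations}\label{app:fixed}
The function $\chi\mapsto\chi p_1=\sum_kc_{k,d}^2(1-\eta_k)$ is concave, vanishes at $0$, is bounded by $\nu$, and has derivative $f_2$. So the left side of \eqref{eq:pool} is convex in $\chi$, vanishes at $0$ and tends to infinity. Hence \eqref{eq:pool} has a unique solution. This solution is increasing and concave in $\zeta$, with $\chi'=N_0/(N_0-f_2)$. It follows that $p_1$ is convex and nonincreasing in $\zeta$, and that $\sa_\rG=\chi p_1$ is concave in $\zeta$. Differentiating,
\begin{equation}\label{eq:deriv}
p_1+\zeta p_1'=p_2,\qquad\sa_\rG-\zeta\sa_\rG'=\sbb_\rG=\frac{N_0}{N_0-f_2}\sum_{k\in\cK}c_{k,d}^2(1-\eta_k)^2.
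\end{equation}
In particular $0\le p_2\le p_1$ and $0\le\sbb_\cP\le\sa_\cP\le\nu$. Cauchy--Schwarz gives $\sa_\cP^2\le\nu\sbb_\cP$, so $m_\cP^2\le\nu q_\cP$ and $|\rho_\tr|,|\rho_\cP|\le1$.

Put $\sff=\sff(\xi)=Nt_1/D=\vartheta D+(1-\vartheta)p_1$. Then $\max\{\vartheta D,p_1\}\le\sff\le D$. Since $D-\sff=(1-\vartheta)(D-p_1)$, the function $t_1$ decreases strictly from $D^2/N$ to $0$ as $\xi$ increases. So \eqref{eq:xi} has a unique solution.

The comments on \eqref{eq:H} in the main text follow from $p_1\le D$ and
\[
\chi\le\zeta+\frac\nu{N_0},\qquad\xi\le\frac{\lambda N_0+D(\beta D+\nu)}N,\qquad t_1-t_2\ge\vartheta\Big(\frac{D^2}N-t_1\Big)\ge0.
\]
Indeed, $\pi=\zeta/\chi\ge\beta N_0/(\beta N_0+\nu)$. In the proportional regime $\zeta,\chi\asymp1/D$, so $\pi$ and $\vartheta$ are bounded below, as are $s_\tr$ and $s_\cP$. Moreover $1-t_2\ge1-t_1\ge c\lambda$ and $1-t_2\ge\vartheta|1-D^2/N|$.

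\subsection{Concentration of the pool}
By the addition theorem, $\mu(a):=\E[yh(x)\mid a]=\bigoplus_{k\in\cK}c_{k,d}h_k(a)/\sqrt{D_k}$ and $|\mu(a)|^2=\nu$. Put $\mu_j=\mu(a^j)$ and
\[
M=M_\rM=\frac1{N_0}\sum_j\mu_j\mu_j^\top,\qquad M_\rG=\bigoplus_{k\in\cK}\frac{c_{k,d}^2}{D_k}I_{D_k},\qquad Q=(M+\zeta)^{-1},\qquad P=MQ=I-\zeta Q.
\]
Let $\varphi_a(x)=\sigma_\star(a^\top x/\sqrt d)^2-\sigma_d^2$ and $J(a)=\E_x[\varphi_ahh^\top]$.

\begin{lemma}\label{lem:pool}
For every deterministic $\zeta>0$, the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every $j$, $|\mu_j^\top Q\mu_j-p_1|+|\mu_j^\top PQ\mu_j-p_2|\le\delta p_1$. Averaging over $j$ gives the same estimates for $\Tr P$ and $\Tr P^2$.
\item If $\pi\ge\eo$, then $M_\rG+\chi\preceq d^{o(1)}(M+\zeta)$ and $|\Tr M_\rG(I-P)-\sa_\rG|+|\Tr M_\rG(I-P)^2-\sbb_\rG|\le\delta\sa_\rG$.
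\item $\|J(a)\|_1\le\delta D$ for every $a$. If $a$ is uniform on the pool or on $\mathbb S$, then $\E_a|\Tr AJ(a)|\le\delta\Tr A$ for all $A\succeq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $X_j=(M_\rG+\chi)^{-1/2}\mu_j$, $T=M_\rG(M_\rG+\chi)^{-1}$ and $t=1-\pi$. Then $\E X_jX_j^\top=T$ and $|X_j|^2=\Tr T=p_1=tN_0$. By \eqref{eq:hyper}, $w^\top X_j\prec1$ for unit $w$. Equation \eqref{eq:pool} gives $\Lambda_0=\zeta(M_\rG+\chi)^{-1}$, so
\[
R(0)=(M_\rG+\chi)^{1/2}Q(M_\rG+\chi)^{1/2}.
\]
We first show that, w.o.p.,
\begin{equation}\label{eq:first}
\mu_j^\top Q\mu_j=(1+O(\delta))p_1\ \text{ for all }j,\qquad\zeta\Tr M_\rG Q=(1+O(\delta))\sa_\rG\ \text{ if }\pi\ge\eo/2.
\end{equation}
If $N_0>D^6$, then \eqref{eq:conc} applied entrywise gives $\|N_0^{-1}\sum_jX_jX_j^\top-T\|_F\prec1/D$. So $\|R(0)-I\|\le\delta$ w.o.p. This proves \eqref{eq:first} and the matrix inequality in (ii).

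Otherwise the sample is admissible. Choose $z=d^{-c}$ with $c$ so small that the error in Lemma \ref{lem:iso} is $O_\prec(z^2)$ and that Lemma \ref{lem:low} allows $\iota=z^{1/20}$.

Suppose $\pi\ge\iota$. Lemma \ref{lem:low} and the resolvent identity give $\|R_j(0)-R_j(z)\|\le d^\epsilon\iota^{-8}z$ w.o.p., and likewise for $R$. Also $|1/\theta-1/\pi|\le z/\iota^2$. Hence, w.o.p.,
\[
Y_j:=X_j^\top R_j(0)X_j=(1+O(\delta))\frac{p_1}\pi,\qquad\Tr M_\rG Q=\Tr TR(0)=(1+O(\delta))\frac{p_1}\pi.
\]
Since $\mu_j^\top Q\mu_j=Y_j/(1+Y_j/N_0)$, this proves \eqref{eq:first}. Lemma \ref{lem:low} with $\iota=\eo$, and $\epsilon\to0$ slowly, gives the matrix inequality in (ii).

Suppose $\pi<\iota$, and choose $\zeta'>\zeta$ with $\pi(\zeta')=\iota$. Monotonicity and the previous case give, w.o.p.,
\[
N_0\ge\mu_j^\top Q(\zeta)\mu_j\ge\mu_j^\top Q(\zeta')\mu_j\ge(1-\delta)(1-\iota)N_0.
\]
As $(1-\iota)N_0\le p_1\le N_0$, we again obtain \eqref{eq:first}.

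Each left side $F(\zeta)$ in \eqref{eq:first} satisfies $|F'|\le F/\zeta$ and $|F''|\le2F/\zeta^2$, by the spectral theorem. The functions $p_1$ and $\sa_\rG$ are convex and concave, so their derivatives lie between their left and right difference quotients. Applying \eqref{eq:first} at $\zeta$ and at $(1\pm\sqrt\delta)\zeta$ thus shows that $\zeta F'$ equals $\zeta p_1'$, respectively $\zeta\sa_\rG'$, up to $O(\sqrt\delta F)$. In the first case $F+\zeta F'=\mu_j^\top PQ\mu_j$. In the second, $F-\zeta F'=\Tr M_\rG(I-P)^2$. Now \eqref{eq:deriv} gives (i) and (ii).

For (iii), expand $\varphi_a(x)=\sum_{k\ge1}\widehat\varphi_kP_{k,d}(a^\top x/\sqrt d)$. The addition theorem gives
\[
\Psi(a,a'):=\E_x[\varphi_a\varphi_{a'}]=\sum_{k\ge1}\widehat\varphi_k^2D_k^{-1/2}P_{k,d}(a^\top a'/\sqrt d).
\]
Since $D_k\ge d$, we have $\E\Psi(a,a')^2\le C/d$ for independent uniform $a,a'$. The operator $\E_a[\varphi_a\otimes\varphi_a]$ on $L^2(\mathbb S)$ has squared Hilbert--Schmidt norm $\E_{a,a'}\Psi^2$. For the pool, this has mean at most $C/d+C/N_0$. So, with probability at least $1-\delta$, the operator has norm at most $\delta^2$ for both task laws. Apply it to the function $h^\top Ah$ and use \eqref{eq:hyper} to get the second claim. Finally, $\|J(a)\|_F$ does not depend on $a$. Averaging over uniform $a$ and using Cauchy--Schwarz and \eqref{eq:hyper},
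\[
\|J(a)\|_F^2=\E_{x,x'}\big[\Psi(x,x')(h(x)^\top h(x'))^2\big]\le CD/\sqrt d.
\]
The first claim follows from $\|J\|_1\le\sqrt D\|J\|_F$.
\end{proof}

Call the pool \emph{regular} if the conclusions of Lemma \ref{lem:pool} hold at $\zeta=\beta+\xi'$ for each $\xi'\in\{\xi/2,\xi,2\xi\}$. This has probability at least $1-\delta$. \emph{From now on we condition on a regular pool.}

\subsection{Concentration of the context}
Consider any of the three prompt laws. Write $\beta'=(\sigma_d^2+\Delta')/\ell$, so that $\beta'\le C\beta$. Write $M'=\E_a\mu(a)\mu(a)^\top$ and $V=\mu(a)+\gamma$.

\begin{lemma}\label{lem:context}
We have $(1-\delta)(M'+\beta')\preceq\E VV^\top\preceq(1+\delta)(M'+\beta')$. Conditionally on $a$, and uniformly in $a$, $w$ and $A\succeq0$, we have $\|w^\top\gamma\|_{L^r}\le C_r\sqrt{\beta'}|w|$ and
\[
\gamma^\top A\gamma=\beta'\Tr A+\ell^{-1}\Tr AJ(a)+O_\prec\big(\beta'\|A\|_F+\beta'\ell^{-1/2}\Tr A\big).
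\]
\end{lemma}
\begin{proof}
Given $a$, the vector $\gamma$ is the mean of the centered i.i.d.\ vectors $\gamma_l=y_lh(x_l)-\mu$. Its covariance is $\beta'+(J(a)-\mu\mu^\top)/\ell$. Lemma \ref{lem:pool}(iii) with rank-one $A$ gives $\|\E_aJ(a)\|\le\delta$, and the first claim follows.

By H\"older's inequality and \eqref{eq:hyper}, $\|w^\top\gamma_l\|_{L^r}\le C_r|w|$. So \eqref{eq:conc} gives the second claim. Let $\gamma'=\gamma-\gamma_1/\ell$. Then $|A\gamma'|\prec\|A\|_F/\sqrt\ell$ and $\gamma_1^\top A\gamma_1\prec\Tr A$. Thus
\[
\gamma^\top A\gamma-\gamma'^\top A\gamma'\prec\ell^{-3/2}\|A\|_F+\ell^{-2}\Tr A,
\]
and \eqref{eq:conc} gives the third claim.
\end{proof}

Define the whitened context $v=Q^{1/2}V$ and the matrix
\[
T_0=(M+\beta)Q=I-\xi Q=\vartheta I+(1-\vartheta)P.
\]
Under $\PP_\tr$, apply Lemma \ref{lem:context} with $A=Q$ and $A=QT_0$. In both cases $\beta\|A\|\le\vartheta$. So the $J$ term and the fluctuation are $O_\prec(\delta\vartheta D)$, and $\mu^\top A\gamma\prec\sqrt{\vartheta p_1}\le\sff/\sqrt D$. Lemma \ref{lem:pool}(i) and $\beta Q=\vartheta(I-P)$ evaluate $\mu^\top A\mu+\beta\Tr A$. We obtain
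\begin{equation}\label{eq:flat}
|v|^2=\sff+O_\prec(\delta\sff),\qquad v^\top T_0v=Nt_2/D+O_\prec(\delta\sff).
\end{equation}
Next take $A=P^2$. Since $\beta p_1\le\nu$, we have $\beta\Tr A\le C$ and $\beta\|A\|_F\le C\sqrt\beta$. Using the second part of Lemma \ref{lem:pool}(iii) for the $J$ term,
\begin{equation}\label{eq:flat2}
\mu^\top PV=m_\rM+O_\prec(\delta),\qquad|PV|\prec1,\qquad\E\Big||PV|^2-(\nu-2\sa_\rM+\sbb_\rM+\beta p_2)\Big|\le\delta.
\end{equation}

Finally, put $X=h(x_0)\otimes v$ and $T=I_D\otimes T_0$. We vectorize matrices so that $\vect(U)^\top X=h(x_0)^\top Uv$. The query is independent of $v$. Hence $\E XX^\top=I_D\otimes\E vv^\top$, $|X|^2=D|v|^2$, and $w^\top X\prec\sqrt\sff$ for unit $w$ by \eqref{eq:hyper}. Therefore
\begin{equation}\label{eq:promptadm}
\text{a sample of $n\asymp N\le D^6$ training prompts is $(T,D\sff/n)$-admissible whenever $D\sff\le n$.}
\end{equation}
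The derivation did not use \eqref{eq:xi}, so \eqref{eq:promptadm} also holds with $\xi/2$ or $2\xi$ in place of $\xi$.

\section{The learned attention matrix}\label{app:W}
\begin{proposition}\label{prop:W}
Suppose $t_2\le1-\eo$. There is a random $D\times D$ matrix $U$, a function of the training set, such that the following hold with $\Omega=\E U^\top U$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item W.o.p., $\|(\widehat W-P)Q^{-1/2}-U\|_F\le\delta$.
\item $\|\Omega-\frac{D\Xi}NT_0\|_1\le\delta$. For deterministic $A$ and symmetric $B$, we have $\Tr UA\prec\delta\|A\|_F$ and $\Tr B(U^\top U-\Omega)\prec\delta\|B\|$.
\item Let $(g,v')$ be a pair of random vectors independent of the training set, with $|g|\le1$, $\|\E v'v'^\top\|\le d^{o(1)}$ and $|v'|^2\prec\sff$. Then
$\E(g^\top Uv')^2+\E\big||Uv'|^2-v'^\top\Omega v'\big|\le\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
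Write $y_i$ for the query label of prompt $i$, and put
\[
\widehat S=\frac1N\sum_iX_iX_i^\top,\qquad\widehat b=\frac1N\sum_iy_iX_i,\qquad b=\E\widehat b=\vect(PQ^{-1/2}).
\]
Note that $|b|^2=\Tr MP\le\nu$. Take $t=t_1$ in the definition of $\theta,\omega,\Lambda_z$. By \eqref{eq:xi}, the vector $\widehat w=\vect(\widehat WQ^{-1/2})$ solves $(\widehat S+\Lambda_0)\widehat w=\widehat b$.

If $N>D^6$, then $t_1\le D^{-4}$. Since $|X|\prec D$, the Hilbert-space version of Rosenthal's inequality gives $\|\widehat S-\E\widehat S\|_F+|\widehat b-b|\prec D^2/\sqrt N\le1/D$. So $|\widehat w-b|\le\delta$ w.o.p., and $U=0$ works.

Assume now $N\le D^6$, so that the sample is admissible. For $z\in[1/d,1]$ define
\[
w=R(z)\widehat b,\qquad u=\vect(U)=w-\frac b{1+z}.
\]
Steps 1--3 prove (b) and (c) with errors $\cO+O(z)$. Step 4 proves that $|w-\widehat w|\le d^\epsilon z$ w.o.p., for every $\epsilon>0$. The proposition follows on taking $z=d^{-c}$ with $c$ small.

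\paragraph{Step 1: leave-one-out identities.}
Put $w^{(i)}=N^{-1}R_i\sum_{j\ne i}y_jX_j$, $e_i=y_i-X_i^\top w^{(i)}$ and $e=e_1$. Define $u^{(1)}$ and $U^{(1)}$ from $w^{(1)}$. Comparing the regularized objective at its minimizer and at $0$ gives $w^\top\Lambda_zw\le N^{-1}\sum_iy_i^2$. Hence $|w|,|w^{(1)}|\prec z^{-C}$. The Sherman--Morrison formula gives
\[
w-w^{(1)}=\omega_1eR_1X_1/N,\qquad y_1-X_1^\top w=\omega_1e.
\]
By \eqref{eq:adm} and \eqref{eq:trunc},
\begin{equation}\label{eq:apriori}
\E_1e^2\prec z^{-C},\qquad e^2/N=\cO,\qquad|w-w^{(1)}|=\cO,\qquad N\E_1|w-w^{(1)}|^2\prec z^{-C}.
\end{equation}
Since $\theta=\Lambda_z+\omega T$, the normal equations can be written as
\begin{equation}\label{eq:normal}
\theta u=\frac1N\sum_i\Upsilon_i,\qquad\Upsilon_i:=\omega_ie_iX_i-\omega(b-Tw).
\end{equation}
Let $f$ be independent of the first prompt, with $|f|\prec z^{-C}$. By Lemma \ref{lem:iso}, \eqref{eq:trunc} and Cauchy--Schwarz, $\E|(\omega_1-\omega)e\,f^\top X_1|=\cO$. Also $\E_1[eX_1]=b-(\E XX^\top)w^{(1)}$, which differs from $b-Tw$ by $\cO$ in norm. Hence $\E f^\top\Upsilon_1=\cO$. Deterministic $f$ gives $|\E u|=\cO$.

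Let $B$ be deterministic and symmetric, with $\|B\|\le1$. By \eqref{eq:normal} and exchangeability, $\theta\E u^\top Bu=\E u^\top B\Upsilon_1$. Split $u=u^{(1)}+\omega_1eR_1X_1/N$ and take $f=Bu^{(1)}$. This leaves
\[
\theta\,\E u^\top Bu=\E\big[\omega_1^2e^2X_1^\top R_1BX_1/N\big]+\cO.
\]
Apply Lemma \ref{lem:iso} conditionally on $X_1$, and then \eqref{eq:trunc}. Since $\omega/\theta=1/(1+z)$,
\begin{equation}\label{eq:second}
\E u^\top Bu=(1+z)^{-2}\,\E\big[e^2X_1^\top BX_1/N\big]+\cO.
\end{equation}

For concentration, let $F=u^\top Bu+f^\top u$ with $f$ deterministic and $|f|\le1$. Let $F_1$ be the same function of $u^{(1)}$. Then
\[
|F-F_1|\le\big|e\,(2Bu^{(1)}+f)^\top R_1X_1\big|/N+|w-w^{(1)}|^2.
\]
By \eqref{eq:apriori} and \eqref{eq:trunc}, both $F-F_1$ and $N\E_1(F-F_1)^2$ are $\cO$. So $F-\E F=\cO$ by \eqref{eq:conc}. This proves the second sentence of (b).

\paragraph{Step 2: the residual variance is the same for almost all contexts.}
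Let $\mathfrak c=(a,V)$ be the task and context of the first prompt, and put $H(\mathfrak c)=\E[e^2\mid\mathfrak c]$. Write
\[
e=\bar e-h(x_0)^\top U^{(1)}v,\qquad\bar e=y_1-\frac{h(x_0)^\top PV}{1+z}.
\]
In this step, $\approx$ means equality up to a function whose $L^1$ norm is $\cO$. By \eqref{eq:flat2},
\[
\E[\bar e^2\mid\mathfrak c]\approx H_z:=\sigma_d^2+\Delta-\frac{2m_\rM}{1+z}+\frac{\nu-2\sa_\rM+\sbb_\rM+\beta p_2}{(1+z)^2}.
\]
The cross term in $H$ is $-2\E[\bar eX_1^\top\mid\mathfrak c]\,\E u^{(1)}\approx0$. Moreover $\|\E U^{(1)\top}U^{(1)}-\Omega\|_1=\cO$, and $\E|v^\top Av|\le2\|A\|_1$ for symmetric $A$. Thus $H\approx H_z+v^\top\Omega v$.

Now take $B=I_D\otimes B_0$ in \eqref{eq:second} and optimize over symmetric $B_0$ with $\|B_0\|\le1$. Since $X^\top BX=Dv^\top B_0v$,
\begin{equation}\label{eq:Omega}
\Big\|\Omega-\frac D{N(1+z)^2}\E[Hvv^\top]\Big\|_1=\cO.
\end{equation}
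Therefore $H\approx H_z+\mathcal TH$, where, for an independent copy $\mathfrak c'$ with whitened context $v'$,
\[
(\mathcal Tf)(\mathfrak c)=\frac D{N(1+z)^2}\E_{\mathfrak c'}\big[(v^\top v')^2f(\mathfrak c')\big].
\]
By Lemma \ref{lem:context} and \eqref{eq:flat}, $\mathcal T1=t_2/(1+z)^2+O_\prec(\delta)$. Put $\Xi_z=H_z/(1-t_2/(1+z)^2)$. This is bounded and equals $\Xi+O(z)$. The function $f=H-\Xi_z$ satisfies $f\approx\mathcal Tf$. The kernel of $\mathcal T$ is symmetric and nonnegative, so \eqref{eq:trunc} gives
\[
\E|f|\le\E\big[|f|\,\mathcal T1\big]+\cO\le(1-\eo/2)\E|f|+\cO.
\]
Hence $H\approx\Xi_z$. Insert this in \eqref{eq:Omega}, using $D|v|^2/N\prec1$ and $\|\E vv^\top-T_0\|_1\le\delta\Tr T_0$. We obtain
\begin{equation}\label{eq:Omega2}
\Big\|\Omega-\frac{D\Xi_z}{N(1+z)^2}T_0\Big\|_1=\cO.
\end{equation}
Since $D\Tr T_0/N\le2$, this completes (b).

\paragraph{Step 3: a single test context.}
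Take $B=\E(g\otimes v')(g\otimes v')^\top\preceq I_D\otimes\E v'v'^\top$. Conditioning on $v$ and using Minkowski's inequality and \eqref{eq:hyper}, we get $X^\top BX\prec\sff\le N/D$. So \eqref{eq:second} gives $\E(g^\top Uv')^2=\cO$.

For the other term in (c) we need a better bound on $e$. For a deterministic unit vector $f$, Step 1 and \eqref{eq:Omega2} give $|U^{(1)}f|^2\le CD/N+\cO$. Condition on $v$ and take $f=v/|v|$. Since $\bar e\prec1$ and $|v|^2\prec\sff\le\min\{D,N/D\}$, hypercontractivity yields
\begin{equation}\label{eq:betterE}
e^2/D=\cO.
\end{equation}
Put $\dot U=U-U^{(1)}$. By \eqref{eq:conc} with $r=2$, applied conditionally on $v'$,
\[
\E\big(|Uv'|^2-v'^\top\Omega v'\big)^2\le\frac CN\E\Big[e^2\big(X_1^\top R_1(U^{(1)}v'\otimes v')\big)^2\Big]+CN\E|\dot Uv'|^4.
\]
In the first term, remove $e^2$ by \eqref{eq:trunc} and \eqref{eq:betterE}, and integrate over $X_1$. Then remove $|v'|^2$ by \eqref{eq:trunc}. What remains is $\cO\cdot(D\sff/N)\,\E|U^{(1)}v'|^2+\cO=\cO$. In the second term, $|\dot Uv'|^2\le e^2\|R_1\|^2|X_1|^2|v'|^2/N^2=\cO$ by \eqref{eq:betterE}, and $N\E|\dot Uv'|^2\prec z^{-C}$ by \eqref{eq:apriori}. So this term is $\cO$ as well. This proves (c).

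\paragraph{Step 4: removing $z$.}
If $1-t_1\ge\eo/4$, Lemma \ref{lem:low} gives $\|R(z)\|\le\|R(0)\|\le d^\epsilon$ w.o.p. Then $|\widehat w|^2\le\|R(0)\|N^{-1}\sum_iy_i^2$, and the claim follows from $w-\widehat w=-R(z)(\Lambda_z-\Lambda_0)\widehat w$.

Suppose $1-t_1<\eo/4$. This case contains the minimum-norm interpolator. Here $\xi>0$, since $\xi=0$ gives $t_1=t_2$. Let $\phi_i=h(x_0^i)\otimes V^i$, $S=N^{-1}\sum_i\phi_i\phi_i^\top$ and $K=(\phi_i^\top\phi_j/N)_{i,j\le N}$. We claim that for every $\epsilon>0$, w.o.p.,
\begin{equation}\label{eq:two}
S+\xi\succeq d^{-\epsilon}\,I_D\otimes Q^{-1},\qquad K\succeq d^{-\epsilon}\xi.
\end{equation}
Replacing $\xi$ by $2\xi$ turns an eigenvalue $x$ of $T_0$ into $x/(2-x)\le(x+x^2)/2$. Replacing it by $\xi/2$ turns $x$ into $2x/(1+x)\in[(3x-x^2)/2,2x]$. By Lemma \ref{lem:pool}(i), $\Tr T_0=(1+O(\delta))\sff$ at each of the three values, and $D\Tr T_0^2/N=t_2+O(\delta)$. Hence
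\[
D\sff(2\xi)\le(1-\eo/3)N,\qquad(1+\eo/9)N\le n:=\lceil D\sff(\xi/2)\rceil\le3N.
\]
The first bound in \eqref{eq:two} now follows from \eqref{eq:promptadm} and Lemma \ref{lem:low}, applied at $2\xi$.

For the second bound, realize the training set by drawing $n$ prompts and deleting a uniformly random set $I$ of $n-N$ of them. Whitened at $\xi/2$, the $n$ prompts are admissible with $t=1$. Let $K^+=(\phi_i^\top\phi_j/n)_{i,j\le n}$, $S_i^+=n^{-1}\sum_{j\ne i}\phi_j\phi_j^\top$, $z'=d^{-\epsilon}$ with $\epsilon$ small, and $\kappa=z'\xi/2$. For this sample $\Lambda_{z'}\succeq z'(I-T)$, and $z'(I-T)$ is the whitened form of the penalty $\kappa$. So Lemma \ref{lem:iso} gives $\phi_i^\top(S_i^++\kappa)^{-1}\phi_i/n\ge1/(2z')$ for all $i$, w.o.p. If $\Pi$ is the spectral projection of $K^+$ on $[0,\kappa]$, then
\[
\Pi_{ii}\le2\kappa\big[(K^++\kappa)^{-1}\big]_{ii}=\frac2{1+\phi_i^\top(S_i^++\kappa)^{-1}\phi_i/n}\le4z'.
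\]
Let $E_I$ be the coordinate projection on $I$. The matrix $\Pi E_I\Pi$ is a sum of rank-one matrices of norm at most $4z'$, sampled without replacement, and its mean is $(1-N/n)\Pi$. By the Chernoff bound, $\Pi E_I\Pi\succeq c\Pi$ w.o.p. If $f$ vanishes on $I$, then
\[
|\Pi f|^2=f^\top(1-E_I)\Pi f\le\sqrt{1-c}\,|f||\Pi f|.
\]
Thus $f^\top K^+f\ge\kappa(|f|^2-|\Pi f|^2)\ge c\kappa|f|^2$. This proves \eqref{eq:two}.

Let $w'=(\widehat S+\theta(I-T))^{-1}\widehat b$ and $y=(y_i)_{i\le N}$. Before whitening, $\widehat w$ and $w'$ have the form $N^{-1}\sum_i[F(K)y]_i\phi_i$, with $F(x)=1/(x+(1-t_1)\xi)$ and $F(x)=1/(x+\theta\xi)$ respectively. By the first bound in \eqref{eq:two}, the whitened version of such a vector has squared norm at most
\[
d^\epsilon N^{-1}y^\top K(K+\xi)F(K)^2y.
\]
Both functions $F$ are at most $1/x$, and they differ by at most $z\xi/x^2$. The second bound in \eqref{eq:two} therefore gives $|w'|\le d^{C\epsilon}$ and $|w'-\widehat w|\le d^{C\epsilon}z$ w.o.p. Finally, $w-w'=-(\theta-\omega)R(z)Tw'$. Here $\theta-\omega\le\theta z$. The first bound in \eqref{eq:two} reads $\widehat S+I-T\succeq d^{-\epsilon}$, so $\|R(z)\|\le2d^\epsilon/\theta$. Hence $|w-w'|\le d^{C\epsilon}z$, which completes the proof.
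\end{proof}

\section{Proofs of Theorems \ref{thm:kernel} and \ref{thm:feature}}\label{app:proofs}
\subsection{Kernel learner}\label{app:kernelproof}
Define
\[
A_\star=P^2+\frac{D\Xi}NQT_0=P^2+\frac{D\Xi}{N\zeta}\big[(I-P)-(1-\vartheta)(I-P)^2\big].
\]
Under \eqref{eq:H}, the numbers $\Xi$, $\beta p_1$, $\vartheta D^2/N$ and $D\sa_\cP/(N\zeta)$ are bounded. So Lemma \ref{lem:pool} gives
\begin{equation}\label{eq:traces}
\Tr PM_\cP=m_\cP+O(\delta),\qquad\Tr A_\star M_\cP=q_\cP+O(\delta),\qquad\beta\Tr A_\star=\beta\bar q+O(\delta),
\end{equation}
and all these quantities are bounded. For $\cP=\rM$, the first two estimates also hold with any single $\mu_j\mu_j^\top$ in place of $M$.

Given the task, the query and the context are independent. Hence
\[
\mathcal E_\cP^{\rm kernel}=\sigma_d^2-2\Tr\widehat WM_\cP+\Tr\big(\widehat W\,\E_\cP[VV^\top]\,\widehat W^\top\big).
\]
By Lemma \ref{lem:context}, replacing $\E_\cP VV^\top$ by $M_\cP+\widetilde\beta$ changes the last term by a factor $1+O(\delta)$. The matrix $B=Q^{1/2}(M_\cP+\widetilde\beta)Q^{1/2}$ has norm at most $d^{o(1)}$; for $\cP=\rG$ this uses Lemma \ref{lem:pool}(ii). Also $\|Q^{1/2}M_\cP\|_F^2\le\nu\|B\|$ and $\|PQ^{-1/2}\|_F^2\le\nu$. By Proposition \ref{prop:W}(a), we may replace $\widehat W$ by $P+UQ^{1/2}$. By (b), the terms linear in $U$ are negligible and $U^\top U$ may be replaced by $D\Xi T_0/N$. Thus, w.o.p.,
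\[
\mathcal E_\cP^{\rm kernel}=\sigma_d^2-2\Tr PM_\cP+\Tr A_\star(M_\cP+\widetilde\beta)+O(\delta).
\]
With \eqref{eq:traces}, this proves Theorem \ref{thm:kernel}.\qed

\begin{remark}
In the notation of \cite{gxz}, with $c_{k,d}$ in place of $c_k$, we have $S_K=DM$, $S_F=dM/c_1^2$ and $\widehat\chi_K=\gamma_K(1-t_1)$. The random matrix in their Result 1, and in their Result 2 with the identity readout, then reads $P+\sqrt{\Xi/N}\,Z(M+\beta)^{1/2}Q$ for a standard Gaussian matrix $Z$. Such a matrix $W$ has $\E W=P$ and $\E W^\top W=A_\star$. So, up to normalization, their order parameters are the traces in \eqref{eq:traces}, and their error formulas agree with ours.
\end{remark}

\subsection{Feature learner Stage-I}
Let $\cK=\{1\}$ and $\hat a=a/\sqrt d$, so that $\mu(a)=c_{1,d}\hat a$.

\begin{lemma}\label{lem:stage1}
Assume \eqref{eq:H}. For an independent prompt from $\PP_\cP$,
\[
\hat a^\top\widehat WV=m_\cP/c_{1,d}+o_\PP(1),\qquad|\widehat WV|^2=s_\cP^2+o_\PP(1).
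\]
Under $\PP_\tr$ the same holds with $m_\rM$ and $s_\tr$.
\end{lemma}
\begin{proof}
The vector $v'=Q^{1/2}V$ satisfies the hypotheses of Proposition \ref{prop:W}(c). Indeed, its covariance was bounded above, $\gamma^\top Q\gamma\prec\vartheta d$, and $\mu^\top Q\mu\le d^{o(1)}p_1$ by Lemma \ref{lem:pool}(i) or (ii). Apply (c) with $g=\hat a$ and with $g=PV/(1+|PV|)$, noting that $|PV|\prec1$. Together with (a) and (b), this gives
\[
\hat a^\top\widehat WV=\hat a^\top PV+o_\PP(1),\qquad|\widehat WV|^2=V^\top A_\star V+o_\PP(1).
\]
For tasks in the pool, $\mu^\top P\mu=m_\rM+O(\delta)$ and $\mu^\top A_\star\mu=q_\rM+O(\delta)$, as noted after \eqref{eq:traces}. For fresh tasks, Lemma \ref{lem:pool}(ii) gives $\|Q\|\le d^{o(1)}/(\nu/d+\chi)=d^{o(1)}p_1/\nu$. As $dp_1\le N$, we get $\|A_\star\|\le d^{o(1)}$. A quadratic form $\hat a^\top A\hat a$ in a uniform unit vector has variance at most $2\|A\|^2/d$. So $\mu^\top P\mu$ and $\mu^\top A_\star\mu$ concentrate at their means, which are given by \eqref{eq:traces}.

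It remains to add $\gamma$. We have $\beta'\Tr A_\star\le C$ and $\beta'\|A_\star\|_F\le C(\beta\sqrt{p_1}+\vartheta d^{3/2}/N)\le\delta$. Lemmas \ref{lem:context} and \ref{lem:pool}(iii) show that $\hat a^\top P\gamma$, $\mu^\top A_\star\gamma$ and $\gamma^\top A_\star\gamma-\beta'\bar q$ are all $o_\PP(1)$.
\end{proof}

\subsection{Feature learner Stage-II}
The readout is fitted under $\PP_\tr$ and evaluated under $\PP_\cP$. As in \cite{gxz}, we identify it under the training law and then change measure. With a finite pool, Lemma \ref{lem:stage1} leaves a small set of exceptional tasks on which $|\widehat WV|$ could be large. We therefore change measure task by task.

Fix a matrix $W\ne0$ and assume $L\asymp\widetilde L$. Put $\varrho=|WV|$, $\hat u=x_0^\top WV$, and
\[
\bar\varrho(a)^2=|W\hat a|^2+\|W\|_F^2/L,\qquad\bar\varrho_\rG^2=\|W\|_F^2(1/d+1/L).
\]

\begin{lemma}\label{lem:transfer}
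(i) Conditionally on $a$, under each of the three laws, $Y=\varrho/\bar\varrho(a)$ satisfies
\begin{equation}\label{eq:ball}
\|Y\|_{L^r}\le C_r,\qquad\PP(Y\le x)\le C\sqrt x+C_rd^{-r}\qquad(r\ge1,\ x>0).
\end{equation}
So does $Y=\varrho/\bar\varrho_\rG$ under $\PP_\rG$, without conditioning.

(ii) Suppose either that $\cP=\rM$, or that $\cP=\rG$ and $\PP_\tr(c\le\varrho/\bar\varrho_\rG\le C)\ge1/4$. Then for every Borel set $E$, every $r\ge1$ and $1\le k\le c\sqrt d$,
\begin{equation}\label{eq:transfer}
\PP_\cP(\hat u\in E)\le Ce^{Ck^2}\PP_\tr(\hat u\in E)+C_rk^{-r}.
\end{equation}
\end{lemma}
\begin{proof}
The moment bounds follow from Lemma \ref{lem:context}, \eqref{eq:hyper} and Minkowski's inequality.

For the lower tail, let $o$ be a uniform unit vector in $\R^n$, with $n$ large. For any vector $f$ and matrix $A$ we claim
\begin{equation}\label{eq:sphereball}
\PP\big(|f+\sqrt nAo|\le x\|A\|_F\big)\le Cx.
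\end{equation}
Project on the top $\lceil n/2\rceil$ singular directions of $A$. Their singular values satisfy $\sum_is_i^2\ge\|A\|_F^2/2$. The corresponding coordinates of $\sqrt n\,o$ have density at most $C$ times the standard Gaussian density, by Stirling's formula (see \cite{df}). For a standard Gaussian $Z$, any $f'$ and any $\kappa>0$,
\[
\E e^{-\kappa\sum_i(f_i'+s_iZ_i)^2}\le\prod_i(1+2\kappa s_i^2)^{-1/2}\le(\kappa\|A\|_F^2)^{-1/2}.
\]
Markov's inequality with $\kappa=(x\|A\|_F)^{-2}$ proves \eqref{eq:sphereball}.

Given $a$, rotational symmetry lets us write $V=V_1\hat a+V_2o$. Here $o$ is a uniform unit vector orthogonal to $a$, independent of the scalars $V_1,V_2$. By Lemma \ref{lem:context}, w.o.p.\ $|V_1-c_1|\le|c_1|/2$ and $V_2^2\asymp d/L$. Condition on such values. Put $\varrho_\perp=\|W(I-\hat a\hat a^\top)\|_F/\sqrt L$, so that $\bar\varrho(a)\asymp|W\hat a|+\varrho_\perp$. We may assume that $x$ is small. If $\varrho_\perp\ge\sqrt x\,\bar\varrho(a)$, then \eqref{eq:sphereball} bounds $\PP(Y\le x)$ by $C\sqrt x$. Otherwise $|W\hat a|\asymp\bar\varrho(a)$, and $Y\le x$ forces $|V_2Wo|\ge c\bar\varrho(a)$. By Chebyshev's inequality this has probability at most $Cx$. Under $\PP_\rG$, the law of $V$ is rotationally invariant and $|V|^2\asymp1+d/L$ w.o.p., so \eqref{eq:sphereball} applies directly. This proves (i).

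For (ii) with $\cP=\rM$, condition on $a$ and rescale so that $\bar\varrho(a)=1$. For $\cP=\rG$, rescale so that $\bar\varrho_\rG=1$. In both cases $\varrho\in[c,C]$ with training probability at least $1/4$. Now $\hat u$ is $\varrho$ times an independent copy of $G_d$. The density of $G_d$ is bounded, and is at least $ce^{-x^2}$ for $|x|\le\sqrt d/2$. So the training law of $\hat u$ is at least $ce^{-Ck^2}$ times Lebesgue measure on $[-k,k]$. The test law of $\hat u$, restricted to the event $\varrho\ge e^{-k}$, has density at most $Ce^k$. By \eqref{eq:ball}, the test events $\varrho<e^{-k}$ and $|\hat u|>k$ have probability at most $C_rk^{-r}$. This proves \eqref{eq:transfer}, after averaging over $a$ when $\cP=\rM$.
\end{proof}

\subsection{Final proof of Theorem \ref{thm:feature}}
It suffices to show that every subsequence has a further subsequence along which the conclusion holds almost surely. We may therefore treat the pools and the matrices $W=\widehat W$ as deterministic, with the convergences below holding in probability over a new prompt. Multiplying $W$ by a positive constant does not change the predictor. Let $o$ be the direction of $WV$, chosen arbitrarily if $WV=0$, and put $\mathsf c=\hat a^\top o$.

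\emph{Case (a).} Pass to a subsequence along which $(\rho_\tr,\rho_\cP,s_\cP/s_\tr)\to(\rho,\rho',s)$ with $s\in(0,\infty)$. Divide $W$ by $s_\tr$. By Lemma \ref{lem:stage1}, we may assume that $(\varrho,\mathsf c)\to(1,\rho)$ under $\PP_\tr$ and $(\varrho,\mathsf c)\to(s,\rho')$ under $\PP_\cP$. If $\cP=\rG$, then \eqref{eq:ball} forces $\bar\varrho_\rG\asymp1$. So \eqref{eq:transfer} holds.

\emph{Case (b).} If $W=0$, the prediction is $\E\sigma_\star(G_d)\to0$ and there is nothing to prove. Let $W\ne0$. With probability tending to one, $\|N_0^{-1}\sum_j\hat a^j\hat a^{j\top}\|\le C(1/d+1/N_0)$, by the norm bound for matrices with independent isotropic sub-Gaussian rows \cite[Theorem 5.39]{versh}. The right side is $o(1/L)$. With Lemma \ref{lem:context}, this gives
\[
\E_\tr|W\hat a|^2+\E_\tr(\hat a^\top WV)^2=o(\|W\|_F^2/L).
\]
Hence $\bar\varrho(a)/\bar\varrho_\rG\to1$ under $\PP_\tr$. By \eqref{eq:ball}, $\mathsf c\to0$ under $\PP_\tr$, and \eqref{eq:transfer} holds for both $\cP$. Put $\rho=\rho'=0$ and $s=1$. The function $\Phi_0^\epsilon$ below is constant, so the argument needs no other convergence in this case. Note that $\mathscr E(0,0,1)=1$.

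\emph{Identifying the readout.} Fix $\epsilon>0$ and a compact interval in $(0,\infty)$ containing $1$ and $s^2$ in its interior. Choose a bounded Lipschitz function $\sigma^\epsilon$ that is within $\epsilon$ of $\sigma_\star$ in $L^4(\mathcal N(0,\kappa))$ for every $\kappa$ in that interval. This is possible because these Gaussian densities are bounded by a constant times the widest one. Define $\Phi^\epsilon_\rho$ and $\mathscr E^\epsilon$ from $\sigma^\epsilon$.

Let $g=\hat a^\top x_0$ and $g'=o^\top x_0$. Given the task and the context, $g'$ has the law of $G_d$, and
\begin{equation}\label{eq:rep}
\hat u=\varrho g',\qquad g=\mathsf cg'+\sqrt{(1-\mathsf c^2)\frac{d-g'^2}{d-1}}\;G_{d-1},
\end{equation}
with $G_{d-1}$ independent of $g'$. Therefore $\E[\sigma^\epsilon(g)\mid a,V,g']-\Phi_\rho^\epsilon(\hat u)\to0$ in probability under $\PP_\tr$. Being bounded, it also converges in $L^2$. Conditioning on $\hat u$, and using $\widehat\sigma(\hat u)=\E_\tr[\sigma_\star(g)\mid\hat u]$, we get
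\[
\|\widehat\sigma(\hat u)-\Phi^\epsilon_\rho(\hat u)\|_{L^2(\PP_\tr)}\le C\epsilon+o(1).
\]
Apply \eqref{eq:transfer} to $E=\{|\widehat\sigma-\Phi_\rho^\epsilon|>\sqrt\epsilon\}$ with $k=\log^{1/4}(1/\epsilon)$. This gives
\begin{equation}\label{eq:inprob}
\lim_{\epsilon\to0}\limsup_{d\to\infty}\PP_\cP(\hat u\in E)=0.
\end{equation}

\emph{Uniform integrability.} By Jensen's inequality and polynomial growth, $\|\widehat\sigma(\hat u)\|_{L^r(\PP_\tr)}\le Cr^C$. So $\PP_\tr(|\widehat\sigma(\hat u)|>y)\le Ce^{-y^c}$. Since $|\widehat\sigma|\le d^C$, only $1\le y\le d^C$ matters. For such $y$, apply \eqref{eq:transfer} with $k$ a sufficiently small fixed power of $y$. This gives $\PP_\cP(|\widehat\sigma(\hat u)|>y)\le Cy^{-5}$, so $\widehat\sigma(\hat u)$ is bounded in $L^4(\PP_\cP)$. By \eqref{eq:rep} and Jensen's inequality, $\limsup_d\|\Phi_\rho^\epsilon(\hat u)\|_{L^4(\PP_\cP)}$ is bounded uniformly in $\epsilon\le1$. With \eqref{eq:inprob}, we conclude that
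\[
\lim_{\epsilon\to0}\limsup_{d\to\infty}\|\widehat\sigma(\hat u)-\Phi^\epsilon_\rho(\hat u)\|_{L^2(\PP_\cP)}=0.
\]

\emph{Conclusion.} By \eqref{eq:rep} and weak convergence, $\E_\cP(\sigma^\epsilon(g)-\Phi_\rho^\epsilon(\hat u))^2\to\mathscr E^\epsilon(\rho,\rho',s)$. Also $\|\sigma_\star(g)-\sigma^\epsilon(g)\|_{L^2}\le C\epsilon$. Jensen's inequality gives $|\sqrt{\mathscr E^\epsilon}-\sqrt{\mathscr E}|\le2\epsilon$ uniformly near $(\rho,\rho',s)$. As $\mathscr E^\epsilon$ is continuous, so is $\mathscr E$. Letting $\epsilon\to0$ proves both parts of the theorem.\qed

\section{Proofs of the corollaries}\label{app:cor}
We use two observations. First, if $\Delta=0$ and $L=\widetilde L$, substitution in \eqref{eq:order} gives
\begin{equation}\label{eq:XiM}
\sigma_d^2-2m_\rM+q_\rM+\beta\bar q=(1-t_2)\Xi+t_2\Xi=\Xi.
\end{equation}
Second, suppose $t_2\le1-\eo$ and $p_1/N_0\to0$. Then $\pi\to1$ and $\chi\sim\zeta$, and the formulas for $\rM$ and $\rG$ differ by $o(1)$. By \eqref{eq:deriv}, for $\beta'\le C\beta$,
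\begin{equation}\label{eq:large}
\sigma_d^2-\nu+\sbb_\cP+\beta'p_2=\nu_{\rm out}+\sum_{k\in\cK}\big[c_{k,d}^2(1-\eta_k)^2+\beta'D_k\eta_k^2\big]+o(1).
\end{equation}
With $x=c_{k,d}^2/(\chi D_k)$, the $k$th summand is $c_{k,d}^2(1+x\beta'/\chi)/(1+x)^2$. It changes by $o(1)$ when $x$ is multiplied by $1+o(1)$, and it tends to zero if $c_k=0$. So in \eqref{eq:large} we may replace $c_{k,d}$ by $c_k$, and $\chi$ and $\beta'$ by asymptotically equivalent sequences.

\paragraph{Corollary \ref{cor:pop}.}
Here $\xi=0$, $\vartheta=1$ and $t_1=t_2=D^2/N\to0$. Since $p_1\le\min\{D,\nu/\beta\}$, we have $p_1/N_0\to0$ and $\chi\sim1/L$. The terms containing $\Xi$ in $q_\cP$ and $\beta\bar q$ are $O(t_1)$. The kernel formula follows from Theorem \ref{thm:kernel} and \eqref{eq:large}.

For the feature learner, pass to a subsequence along which $\alpha\to0$ or $\alpha$ is bounded below. In the first case both sides tend to $1$, by Theorem \ref{thm:feature}(b) and the continuity of $\mathscr E$. In the second, up to $o(1)$, we have $m_\cP=c_1^2r_\alpha$, $s_\tr^2=r_\alpha^2(c_1^2+1/\alpha)$ and $s_\cP^2=r_\alpha^2(c_1^2+1/\widetilde\alpha)$. Theorem \ref{thm:feature}(a) gives the claim.

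\paragraph{Corollary \ref{cor:law}.}
We have $p_1\le\nu/\zeta\le\vartheta L=o(\vartheta D)$. Hence $t_1=(1+o(1))\vartheta D^2/N$ and $t_2=\vartheta t_1+o(1)$. If $\tau>1$, then $\vartheta=1$. If $\tau<1$, then $t_1=1$ and $\vartheta\sim N/D^2$. In both cases $\zeta\sim1/L_{\rm eff}$ and $t_2\to\min\{\tau,1/\tau\}<1$.

If $N_0\gg L_{\rm eff}$, then $p_1/N_0\to0$, and the claim follows from \eqref{eq:XiM} and \eqref{eq:large}. If $N_0\ll L_{\rm eff}$, then $\sbb_\rM+\beta p_2\le\zeta p_1\le\zeta N_0\to0$, and it follows from \eqref{eq:XiM}.

\paragraph{Corollary \ref{cor:feat}.}
Here $p_1/N_0\to0$. Write $\eta=\eta_1$. Up to $o(1)$, we have $\vartheta+(1-\vartheta)\eta=\eta/r_\alpha$, so $t_1=\eta/(\tau r_\alpha)$ and $t_2=\eta^2/(\tau r_\alpha^2)$. By \eqref{eq:xi}, $\eta\to r_\alpha\min\{1,\tau\}$ and $t_2\to\min\{\tau,1/\tau\}$. Equations \eqref{eq:XiM} and \eqref{eq:large} give, up to $o(1)$,
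\[
m_\cP=c_1^2\eta,\qquad s_\tr^2=s_\cP^2=\frac{1-2c_1^2\eta+c_1^2\eta^2/r_\alpha}{1-\min\{\tau,1/\tau\}}-1+2c_1^2\eta.
\]
Substituting the limit of $\eta$ shows that $\rho_\tr^2$ and $\rho_\cP^2$ tend to $r$. By Mehler's formula, $\mathscr E(\rho,\rho,1)=1-\sum_kc_k^2\rho^{2k}$, and Theorem \ref{thm:feature}(a) finishes the proof.

\end{document}
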